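# Finite means force overfitting: A short, elementary proof on the distance scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simpson et al. (2017) motivate penalised complexity priors with a negative result: a prior with finite mean, placed on a Gaussian precision or on the Student-t degrees of freedom, has zero density at the base model on the Kullback–Leibler distance scale. We prove this by showing that the reciprocal of the distance has finite mean. The proof uses no formula for the Student-t divergence, no asymptotic expansion and no Jacobian, and it applies to every prior with finite mean. It also avoids a step of the original argument that fails in general. Separately, we determine exactly when the density tends to zero as the base model is approached.

*Key words and phrases:* Base model, Kullback–Leibler divergence, Overfitting, Penalised complexity prior, Student-t distribution.

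## 1. Introduction

Bayesian models are often built by adding flexibility to something simple. A regression acquires a random effect, or Gaussian errors are given heavier tails. The modeller hopes that the extra flexibility will go unused when the data do not call for it, and this depends on how much mass the prior leaves near the simple *base model*.

Simpson et al. (2017) measure the departure of a flexible model $f$ from a base model $g$ by

$$
d=\sqrt{2\,\mathrm{KLD}(f\|g)},\qquad \mathrm{KLD}(f\|g)=\int f\log(f/g).
$$

They say that a prior *overfits* when the density $\pi_d$ that it induces for $d$ vanishes at zero. Their penalised complexity (PC) priors avoid this by making $d$ exponentially distributed.

The mathematical case for the construction is that every prior with finite mean overfits, for two widely used parameters. This includes all Gamma priors on a precision. Their paper does not label any theorem as the main one, and we take this result to be it. It appears as Theorems 1 and 5 of the arXiv version, whose numbering we use, with a common proof. Our purpose is to give a simpler proof.

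### 1.1 The two model components

**Gaussian random effect.** The component is a centred Gaussian vector with precision matrix $\tau\boldsymbol R$, where $\boldsymbol R$ is fixed and $\tau>0$. The base model $\tau=\infty$ is singular, so the distance is defined by renormalisation (Appendix A). Up to an irrelevant constant factor, it is

$$
d(\tau)=\tau^{-1/2}. \tag{1.1}
$$

**Student-t errors.** The component has the Student-t density $f_\nu$ with $\nu>2$ degrees of freedom, scaled to have variance one. The base model is the standard Gaussian density $g$, and

$$
d(\nu)=\sqrt{2\,\mathrm{KLD}(f_\nu\|g)}. \tag{1.2}
$$

### 1.2 Outline

Section 2 reviews earlier arguments. Section 3 states the theorem, and Section 4 gives the one inequality needed for the Student-t case. Section 5 considers the limit of the density at the base model, and Section 6 is a discussion. Proofs are collected in Appendix B. The whole proof of the theorem is in B.1 and B.2.

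## 2. A brief tour of earlier arguments

### 2.1 Arguments that transform the density

The proof of Simpson et al. (2017) treats the Student-t case through the change of variables

$$
\pi_d(d(\nu))=\pi_\nu(\nu)/|d'(\nu)|.
$$

It occupies only a few printed lines, but it relies on three ingredients that are not proved there.

1. The expansion $\mathrm{KLD}=\frac34\nu^{-2}+\frac32\nu^{-3}+\mathcal O(\nu^{-4})$. This can be obtained by expressing the divergence through log-gamma and digamma functions and expanding them beyond the orders that cancel.
2. A corresponding estimate for the derivative, which is needed for the Jacobian.
3. The claim that a density with finite mean is $o(\nu^{-2})$.

The third ingredient is false in general, because a density can have narrow spikes (Section 5).

Related results also work with the transformed density. Ventrucci and Rue (2016) examine PC and Gamma priors for P-splines near the base model. Kabbas, van Niekerk and Rue (2026, Theorem 2.1) give an analogue of the theorem for a range parameter. They too start from an expansion of the distance, and they assume that the prior density is eventually non-increasing. We know of no earlier complete proof under the finite-mean hypothesis alone.

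### 2.2 Overfitting in terms of mass

Robert and Rousseau (2016) observe that the notion of an overfitting prior lacks a precise mathematical definition. Gelman, Simpson and Betancourt (2017) explain it in terms of how often prior draws fall far from the base model. We also work with probabilities, which lets us discard all three ingredients above.

## 3. Priors with finite mean overfit

A density may be altered at a single point, so the symbol $\pi_d(0)$ needs a convention. We use the usual one, the derivative of the distribution function:

$$
\pi_d(0)=\lim_{\epsilon\downarrow0}\frac{\operatorname{Prob}(d\le\epsilon)}{\epsilon}. \tag{3.1}
$$

The existence of this limit is part of what we prove.

**Theorem 1.** *Give $\tau>0$ any prior with $\mathrm E(\tau)<\infty$, or give $\nu>2$ any prior with $\mathrm E(\nu)<\infty$. Let $d$ be the distance (1.1) or (1.2), respectively. Then*

$$
\mathrm E(1/d)<\infty\qquad\text{and}\qquad \pi_d(0)=0,
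$$

*so the prior overfits. Moreover, if any version of the density of $d$ has a limit in $[0,\infty]$ at zero, that limit is $0$.*

See Appendix B.2 for the proof. Restricting to absolutely continuous priors gives Theorems 1 and 5 of Simpson et al. (2017).

The reason for the result is that $1/t$ is not integrable at the origin, so a positive density there is incompatible with $\mathrm E(1/d)<\infty$. For the Gaussian random effect, $1/d=\sqrt\tau$, and its mean is clearly finite.

## 4. The Student-t distance

For the Student-t model we need to bound $1/d$ by a multiple of $\nu$. Any constant will do, so there is no need to compute the divergence. It is enough to find one statistic that separates the two models, and we use the mean absolute value.

**Lemma 1.** *Let $X\sim f_\nu$ and $Z\sim g$. For every $\nu>2$,*

$$
d(\nu)\ \ge\ \mathrm E|Z|-\mathrm E|X|\ \ge\ \frac1{7\nu}.
$$

The proof, in Appendix B.1, obtains the left inequality from $\log u\le u-1$ and the right one from Cauchy–Schwarz.

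The tools are classical. Geary (1935) used the mean absolute deviation to detect non-normality, and Hyvärinen (1998) used such statistics to approximate the divergence from a Gaussian. The left inequality is an instance of the standard passage from a Laplace transform bound to an entropy bound (see Bobkov and Götze, 1999). The Laplace bound is the one for non-negative variables used by Maurer (2003). The right inequality amounts to a Wallis-type bound on a ratio of gamma functions. Deriving such bounds from variance inequalities goes back at least to Gurland (1956). Our contribution is the reduction of the overfitting theorem to these elementary facts.

## 5. The density close to the base model

The original proof aims at the further assertion that $\pi_d(t)\to0$ as $t\downarrow0$. By Theorem 1, this holds whenever the limit exists. The next result shows that a finite mean does not guarantee existence, and identifies the condition that does. It plays no part in the proof of Theorem 1.

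**Proposition 1.** *Suppose that the prior has a density $\pi_\tau$ or $\pi_\nu$. Then $d$ has a density $\pi_d$ given by the change-of-variables formula, and the following hold.*

*(a) We have $\pi_d(t)\to0$ as $t\downarrow0$ if and only if $\pi_\tau(\tau)=o(\tau^{-3/2})$ or $\pi_\nu(\nu)=o(\nu^{-2})$, respectively, at infinity.*

*(b) The condition in (a) holds if the prior has finite mean and an eventually non-increasing density.*

*(c) In each model there is a smooth, positive, bounded prior density, with all positive moments finite, for which every version of $\pi_d$ is unbounded in every neighbourhood of zero.*

See Appendix B.3 for the proof. Part (a) covers every prior for which the original argument is valid, and part (b) uses the monotonicity assumption of Kabbas, van Niekerk and Rue (2026). Part (c) shows that the proviso in the last sentence of Theorem 1 cannot be removed by any proof.

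## 6. Discussion

A prior with finite mean overfits because $1/d$ grows at most linearly in the parameter. Once the problem is put this way, a crude lower bound on the distance replaces the asymptotic analysis of the divergence and its derivative. No regularity of the prior is needed, so the result also covers priors on integer degrees of freedom.

The argument identifies the relevant moments, namely $\mathrm E(\sqrt\tau)$ and $\mathrm E(\nu)$. Neither order can be lowered. Under a PC prior, $\pi_d(0)>0$ and $\mathrm E(d^{-r})<\infty$ for $0<r<1$. By (1.1) and (B.4), both $\mathrm E(\tau^{r/2})$ and $\mathrm E(\nu^r)$ are then finite.

Working with probabilities also shortens the sparsity argument of Simpson et al. (2017, Theorem 4). There $\beta=\sigma Z$, where $\sigma$ is exponential with rate $\lambda$ and independent of $Z$, and $\lambda$ is chosen so that $\operatorname{Prob}(|\beta|>1/p)=s_0/p\to0$. The law of $\lambda\beta$ does not depend on $\lambda$ and has unbounded support. Hence $\operatorname{Prob}(|\lambda\beta|>\lambda/p)\to0$ forces $\lambda/p\to\infty$. The rate $p/\log p$ stated there is therefore valid as a lower bound, which is how it is used, but it is not the exact order.

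## Appendix A: The distance for the Gaussian random effect

We recall how the convention of Simpson et al. (2017) leads to (1.1). Let $\boldsymbol R$ have rank $q\ge1$, and work on the orthogonal complement of its null space. Relative to a base model with finite precision $\tau_0$,

$$
2\,\mathrm{KLD}=q\left(\frac{\tau_0}{\tau}-1-\log\frac{\tau_0}{\tau}\right).
$$

Dividing by $q\tau_0$ and letting $\tau_0\to\infty$ gives the renormalised squared distance $1/\tau$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Put $\Delta=\mathrm E|Z|-\mathrm E|X|$.

*The right inequality.* By the definition of the Student-t distribution, we may write $X=SZ$, where $S=\sqrt{(\nu-2)/W}$ and $W\sim\chi^2_\nu$ is independent of $Z$. Let $m=\mathrm E(S)$. The chi-squared moments satisfy

$$
\mathrm E(W^{r+1})=(\nu+2r)\,\mathrm E(W^r),\qquad r>-\nu/2.
$$

Taking $r=-1$ and $r=-\frac12$ gives $\mathrm E(S^2)=1$ and $\mathrm E(SW)=(\nu-1)m$. Since $W$ has mean $\nu$ and variance $2\nu$, Cauchy–Schwarz yields

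$$
m^2=\operatorname{Cov}(S,W)^2\le 2\nu\,(1-m^2).
$$

Thus $1-m\ge\frac12(1-m^2)\ge1/(4\nu+2)\ge 1/(5\nu)$, and

$$
\Delta=\sqrt{2/\pi}\,(1-m)\ge\frac1{7\nu}.
$$

*The left inequality.* Apply $\log u\le u-1$ with $u=e^{-\Delta|x|}g(x)/f_\nu(x)$, and integrate against $f_\nu$. As $\Delta>0$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$
-\Delta\,\mathrm E|X|-\tfrac12d(\nu)^2\ \le\ \mathrm E\big(e^{-\Delta|Z|}\big)-1\ \le\ -\Delta\,\mathrm E|Z|+\tfrac12\Delta^2 .
$$

This rearranges to $d(\nu)^2\ge\Delta^2$. ∎

### B.2 Proof of Theorem 1

In the Gaussian case, $1/d=\sqrt\tau\le1+\tau$. In the Student-t case, $1/d\le7\nu$ by Lemma 1. In both cases $d>0$ and $\mathrm E(1/d)<\infty$, so dominated convergence gives

$$
\frac{\operatorname{Prob}(d\le\epsilon)}{\epsilon}\ \le\ \mathrm E\!\left(\frac{\mathbf 1\{d\le\epsilon\}}{d}\right)\longrightarrow0
\qquad(\epsilon\downarrow0).
$$

If $d$ has a density, the left side is its average over $(0,\epsilon)$. Any limit of that density at zero must therefore be $0$. ∎

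### B.3 Proof of Proposition 1

This pointwise statement does need the Jacobian. In the Gaussian case,

$$
\pi_d(d(\tau))=2\tau^{3/2}\pi_\tau(\tau). \tag{B.1}
$$

In the Student-t case, write $D=d^2$ and let $\psi=\Gamma'/\Gamma$. The classical formula for the Student-t entropy gives (see, for example, van Zyl, 2015, Eq. (6))

$$
D(\nu)=1+\log\frac2{\nu-2}+2\log\frac{\Gamma(\frac{\nu+1}2)}{\Gamma(\frac\nu2)}
-(\nu+1)\left\{\psi\!\left(\tfrac{\nu+1}2\right)-\psi\!\left(\tfrac\nu2\right)\right\}. \tag{B.2}
$$

Since $\Gamma(x+\frac12)/\Gamma(x)\sim\sqrt x$ and $\psi(x+\frac12)-\psi(x)\sim1/(2x)$, we have $D(\nu)\to0$ as $\nu\to\infty$. Differentiating (B.2) and using $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$, we obtain

$$
-D'(\nu)=\frac1{\nu-2}-2(\nu+1)\sum_{k\ge0}\frac{(-1)^k}{(\nu+k)^2}.
$$

Substitute, with $x=\nu+k$, the identity

$$
\frac1{x^2}=\frac1{2x(x-1)}+\frac1{2x(x+1)}-\frac1{x^2(x^2-1)}.
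$$

In the alternating sum, the first two terms telescope to $1/\{2\nu(\nu-1)\}$. Hence

$$
-D'(\nu)=\frac2{\nu(\nu-1)(\nu-2)}+2(\nu+1)\sum_{k\ge0}\frac{(-1)^k}{(\nu+k)^2\{(\nu+k)^2-1\}}.
$$

The remaining series lies between zero and its first term, so

$$
\frac2{\nu^3}\le-D'(\nu)\le\frac4{(\nu-2)^3}. \tag{B.3}
$$

Integrating from $\nu$ to infinity gives

$$
\frac1\nu\le d(\nu)\le\frac{\sqrt2}{\nu-2}. \tag{B.4}
$$

Thus $d$ is smooth and decreases to zero, with $d'=D'/(2d)<0$, and the change-of-variables formula applies. By (B.3) and (B.4),

$$
\frac{(\nu-2)^3}{2\nu}\,\pi_\nu(\nu)\ \le\ \pi_d(d(\nu))\ \le\ \frac{\sqrt2\,\nu^3}{\nu-2}\,\pi_\nu(\nu). \tag{B.5}
$$

Part (a) follows from (B.1) and (B.5).

For (b), let $\pi$ denote either prior density. For large $x$, monotonicity and the finite mean give

$$
\tfrac38x^2\pi(x)\le\int_{x/2}^x u\,\pi(u)\,du\longrightarrow0.
$$

For (c), take a smooth function $b\ge0$ supported in $[-1,1]$ with $b(0)=1$. On $(0,\infty)$ or $(2,\infty)$, as appropriate, set

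$$
\pi(x)\propto e^{-x}+\sum_{k\ge3}b\big(2^k(x-k)\big).
$$

The bumps have disjoint supports, and the $k$th has mass proportional to $2^{-k}$. The density is therefore smooth, positive and bounded, and all its positive moments are finite. However, $\pi(k)$ is bounded away from zero over the integers $k\ge3$. By (B.1) or (B.5), $\pi_d(d(k))\to\infty$ while $d(k)\to0$. Since $\pi_d$ is continuous at each $d(k)$, no modification on a null set makes it bounded near zero. ∎
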